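# Sample-efficient incentive selection over all rank-order contests from equilibrium play

Claude

*Autonomous unpublished manuscript*

**Abstract**

A requester who runs crowdsourcing contests must choose a group size and a prize for every rank without knowing how the crowd will respond. Truong et al. model this as a bandit problem with a budget $B$, a deadline of $T$ periods and a short list of candidate contests. We remove the list. We assume that every output is observed, that risk-neutral users play the standard monotone equilibrium, and that their unknown marginal costs are ordered by a one-dimensional ability. Costs may be nonlinear and nonseparable, and may fall before they rise. For any known bounded monotone utility, one period of two-player contests, costing $\tilde O(g^8/\epsilon^3)$, then finds a contest whose utility per unit cost is within $\epsilon$ of the best among *all* rank-order contests with at most $g$ users. Suppose further that marginal costs are bounded away from zero and infinity and are Lipschitz in ability, and that the utility is Lipschitz and saturates. Then we obtain regret $\tilde O(g^5B^{2/(3-3^{1-T})})$ for every $T$, and hence $\tilde O(g^5B^{2/3})$ with $O(\log\log B)$ periods. For every fixed $g$ and a sufficiently large smoothness constant, we prove that these exponents of $\epsilon$ and $B$ are optimal. A whole prize structure thus has the same learning exponent as a single posted price. Our guarantees concern money and periods; the running time is exponential in $g$.

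**Keywords** Incentive · Crowdsourcing · Contest design · Batched bandits

## 1 Introduction

Contests are a common way to pay for crowd work. The requester forms a group of users, ranks their outputs and awards prizes by rank. Which prizes work best depends on the users' abilities and on the shape of their effort costs [3]. A requester who starts a new project knows neither.

Truong et al. [1] propose to learn the answer during the project. In their *incentive selection problem* (ISP), each contest is an arm of a bandit with a financial budget and a deadline. They stress that the problem is *group-based*: one pull reveals the performance of every user in the contest. However, their arms are unrelated to each other, and they advise keeping the list of candidates short.

The harder part of the design problem is to draw up that list. A contest with $g$ users has $g-1$ free prizes, so a list that is accurate to within $\epsilon$ has about $\epsilon^{-(g-1)}$ entries. Treating these as separate arms gives regret of order $B^{g/(g+1)}$ [14], which is almost linear for realistic groups. In the neighbouring problem of learning contracts, such a curse of dimensionality is unavoidable [12, 13].

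We show that contests escape it when users are in equilibrium. A suitably chosen order statistic of a group's outputs measures the crowd's marginal cost along one curve in the plane of abilities and outputs. Measurements from different contests can be spliced together to simulate a contest that was never run. Our main contributions are:

(1) We introduce DUELS, which finds an $\epsilon$-optimal contest from one period of two-player contests, at cost $\tilde O(g^8/\epsilon^3)$. It works for every crowd in the equilibrium model of Section 3, with no bound on the size or smoothness of the costs.

(2) We introduce RAIS, which on smooth instances has regret $\tilde O(g^5B^{\zeta(T)})$ against the best of all contests. Here
$$\zeta(T)=\frac{2}{3-3^{1-T}},$$
so $\zeta(2)=3/4$, $\zeta(3)=9/13$ and $\zeta(T)\to2/3$.

(3) We prove that these exponents of $\epsilon$ and $B$ are optimal for every fixed $g$, once the smoothness constant is large enough. The lower bounds allow arbitrary contests and adaptively chosen spending.

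Section 2 discusses related work and Section 3 defines the problem. Section 4 describes the algorithms, Section 5 states their guarantees and Section 6 concludes. All proofs are in the appendices.

## 2 Related work

One line of work designs contests for a known crowd. Moldovanu and Sela [3] show that the optimal number of prizes depends on the curvature of the effort cost. Later work treats crowdsourcing objectives [4, 5] and objectives that are not convex [6]. We use an equilibrium model of the kind in [3], but the costs are unknown and need not be a product of an ability term and an output term.

A second line infers preferences from equilibrium behaviour. The closest result is due to Chawla, Hartline and Nekipelov [7]. From $N$ bids in one suitable rank-based all-pay auction, they estimate the revenue of any other with error about $N^{-1/2}$. In our terms, they assume that cost is linear in output, which makes the counterfactual a linear functional of the observed bids. With unknown nonlinear costs this linearity fails, and we show that the optimal rate for choosing a contest is $N^{-1/3}$. The use of variation in the mechanism to identify nonlinear preferences is familiar in econometrics [8, 9], and contests have also been estimated nonparametrically [10]. We know of no earlier minimax bounds for optimising contests under unknown nonlinear costs.

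A third line treats incentives as arms. Besides [1], it includes a heuristic for correlated contest parameters [2] and adaptive contract design [11]. For contracts, the regret exponent tends to one as the number of outcomes grows [12, 13]. For one posted price it is $2/3$ [15]. Deadlines are studied in [16, 17], and $\zeta(T)$ is the exponent for a batched Lipschitz bandit with *one* parameter [18].

We borrow several ideas. Evaluating a policy by replaying logged data appears in [19, 20]. Slightly overpaying to make an incentive robust is used for contracts in [12, 21]. Our choice of trials uses the optimal-design argument of [22, 23]. The lower bound follows the pattern of a flat instance with a hidden bump [15], and our treatment of periods follows [16, 17]. What is new is the splicing of order statistics across contests, its stability analysis, and the constructions that make these tools apply to contest equilibria.

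## 3 The incentive selection problem over all contests

**Contests.** Fix $g\ge2$. A *contest* $w$ has a group size $k\in\{2,\dots,g\}$ and prizes $w_1\ge\dots\ge w_k=0$ with $w_1>0$. There is no cap on the prizes. Each user also receives a base payment of $1$, so one run costs $k(1+\bar w)$, where $\bar w$ is the mean prize. A *duel* is a contest with $k=2$.

Let $d_i=w_i-w_{i+1}$ be the prize *gaps*. A user who beats each rival independently with probability $q$ has expected prize $x_w(q)$. We have $x_w(0)=0$ and $x_w(1)=w_1$, and the *slope* $s_w=x_w'$ is
$$s_w(q)=(k-1)\sum_{i=1}^{k-1}d_i\binom{k-2}{i-1}(1-q)^{i-1}q^{k-1-i}.\tag{1}$$
The slopes are therefore exactly the functions $H_w(q,1-q)$, where $H_w$ is a nonzero homogeneous polynomial of degree $k-2$ with nonnegative coefficients. Moreover,
$$\min_i d_i\le s_w\le g^2\bar w,\qquad \bar w=\int_0^1(1-q)s_w(q)\,dq.\tag{2}$$
We set $x_w^{-1}(z)=1$ for $z\ge w_1$.

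**Crowds.** Every run recruits fresh users with independent private abilities $q$, uniform on $[0,1]$. A user who produces output $y\ge0$ bears the cost $\int_0^ym(q,z)\,dz$. She maximises her expected prize minus this cost. A *crowd* is a function $m$ such that:

* $m$ is continuous and nonincreasing in $q$, and locally integrable in $y$;
* if $m(q,y)<0$, then $m(q,z)<0$ for all $z<y$;
* for each $q<1$, the cost tends to infinity with $y$.

The first condition says that abler users have lower marginal costs. The second allows intrinsic motivation, since a user may enjoy the first part of the work. The users know $m$ and the requester does not.

Put $M(q,y)=\max\{m(q,y),0\}$ for $q<1$, and $M(1,y)=0$.

**Lemma 1** *For every contest $w$ there is a unique continuous distribution function $G_w$ with*
$$P_w(y):=x_w(G_w(y))=\int_0^yM(G_w(z),z)\,dz\qquad(y\ge0).\tag{3}$$
*It is a symmetric Bayes–Nash equilibrium for ability $q$ to produce $\inf\{y:G_w(y)\ge q\}$.*

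We assume that users play this equilibrium, so the outputs in a run are independent draws from $G_w$. We write $G_\lambda$ for the duel with prize $\lambda$.

**Lemma 2** *If $s_{w'}\ge s_w$, then $G_{w'}\le G_w$. For duels with $\lambda\le\lambda'$, we have $(\lambda/\lambda')G_\lambda\le G_{\lambda'}\le G_\lambda$.*

**Utility.** A run with $k$ users yields utility $\varphi_k(y_1,\dots,y_k)\in[0,k]$. The function $\varphi_k$ is known and nondecreasing, and it changes by at most $1$ when one output changes. This covers additive utilities. It also covers design contests, where only the best submission counts, which [1] leaves aside.

Let $u_k(G)$ be the mean of $\varphi_k/k$ when the outputs are independent with distribution $G$. Any missing mass of $G$ is placed at $+\infty$, where $\varphi_k$ is defined by monotone limits. Replacing one output at a time gives
$$G\le F+\eta\ \Longrightarrow\ u_k(G)\ge u_k(F)-\eta.\tag{4}$$
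Write $u(w)=u_k(G_w)$. As in [1], the *density* of a contest is its expected utility per unit cost:
$$\delta(w)=\frac{u(w)}{1+\bar w}\in[0,1],\qquad \delta^*=\sup_w\delta(w).$$

**Policies.** In each of $T$ periods the requester chooses a batch of runs and then observes all their outputs. The total cost may not exceed $B\ge3$. The *regret* is $B\delta^*$ minus the expected total utility. Equivalently, each unit of money spent on $w$ is charged $\delta^*-\delta(w)$, and each unspent unit is charged $\delta^*$.

**Smooth instances.** For $L\ge1$, an instance is *$L$-smooth* if:

* on $[0,1]^2$, we have $1/L\le m\le L$ and $m$ is $L$-Lipschitz in $q$;
* each $\varphi_k$ is $L$-Lipschitz in each output $y$ and depends on it only through $\min\{y,1\}$.

No continuity of $m$ in $y$ is required.

## 4 The algorithms

We first explain how a contest measures marginal costs (Section 4.1) and how the measurements are spliced (Section 4.2). We then present the two algorithms (Sections 4.3 and 4.4).

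### 4.1 Measuring marginal costs

Take one run of $w$ and discard one user, chosen in advance. Draw a rank $i$ with probability $d_i/w_1$, and record the $i$th largest of the remaining $k-1$ outputs. We call this output the *marker* of the run.

By (1), $s_w/w_1$ is the corresponding mixture of densities of uniform order statistics. Hence the marker has distribution function $x_w(G_w(y))/w_1$. By (3), its probability density is
$$M(G_w(y),y)/w_1.$$
Markers therefore measure the marginal cost along the curve $q=G_w(y)$, without bias.

A *trial of size $n$* consists of $3n$ runs of one contest. The first $n$ runs each contribute one output to an empirical distribution function. From the other runs we keep the first $\min\{n',2n\}$ markers, where $n'$ is an independent Poisson variable with mean $n$. Each kept marker has weight $w_1/n$.

### 4.2 Replaying a contest

Suppose we have $K$ trials, with true and empirical distribution functions $G_j$ and $\hat G_j$. A *rule* $j(q,y)$ selects a trial, or none, using only the $\hat G_j$.

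The *replay* of a contest $w$ is the following process. Start from $Z=0$ and scan $y$ upwards, writing $F=x_w^{-1}(Z)$. Whenever the trial $j(y):=j(F(y-),y)$ has a marker at $y$, add its weight to $Z$. The drift of $Z$ is
$$A(y)=\int_0^yM\big(G_{j(z)}(z),z\big)\,dz,$$
where the integrand is zero if no trial is selected. If the selected trial has $G_j$ close to $F$, then the replay approximately solves (3).

For $I=[y_1,y_2]$, write $Z(I)=Z(y_2)-Z(y_1-)$ and $A(I)=A(y_2)-A(y_1)$.

**Lemma 3** *Consider $K$ trials of size $n$ with top prizes at most $S$, and a fixed finite set $\mathcal C$ of contests to be replayed. Let $0<\alpha\le1/2$ and $n\ge2/\alpha^2$. With probability at least $1-12|\mathcal C|n^2K^2e^{-n\alpha^2}$,*
$$\|\hat G_j-G_j\|_\infty\le\alpha\quad\text{and}\quad\big|\sqrt{Z(I)}-\sqrt{A(I)}\big|\le2\alpha\sqrt S\tag{5}$$
*for all trials, all replays and all intervals $I$.*

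### 4.3 The DUELS algorithm

For a general crowd, a tiny cut in the prizes can cause a large fall in output. DUELS protects against this by *padding*. Given $\eta,\kappa>0$, define $w^+$ by
$$s_{w^+}(q)=H_w(q+\eta,\,1-q+\eta)+\kappa.\tag{6}$$
This is a contest with the same group size, because $H_w(a+\eta(a+b),b+\eta(a+b))+\kappa(a+b)^{k-2}$ has nonnegative coefficients.

**Algorithm 1** DUELS, with accuracy $\epsilon$ and failure probability $p$.

For each prize scale $W\in\{1,2,4,\dots\}$ with $W\le1/\epsilon$, carry out steps 1–4. All runs take place in the same period.

1. Set $\xi=\epsilon W$, $\eta=\xi/g$, $\kappa=\xi W$, $S=300g^2W$ and $\alpha=\frac13\sqrt{\eta\kappa/S}$.
2. Run a trial of each duel with prize $S(1+\alpha)^{1-j}$, for $j=1,\dots,K$, stopping at the first prize that is at most $\kappa/g$. Use size $n=\lceil C\alpha^{-2}g\ln(g/(\epsilon p))\rceil$, with $C$ a large absolute constant.
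3. Let $\mathcal C_W$ be the set of contests with $\bar w\le3W$ whose gaps are positive multiples of $\kappa/g$. Let $j(q,y)$ be the least $j$ with $\hat G_j(y)\ge q$, or $K$ if there is none.
4. For each $w\in\mathcal C_W$, replay $w^+$ to obtain $F$. Give $w^{++}$ the score $(u_k(F)-\eta)/(1+\overline{w^{++}})$.

Return the contest with the highest score over all scales.

### 4.4 The RAIS algorithm

Duels are informative but may have low density. Replay-based Adaptive Incentive Selection (RAIS) therefore explores mostly with randomly rescaled versions of contests that are already known to be good. It is designed for $L$-smooth instances with $L$ known.

**Candidates and schedule.** Let $\mathcal C$ be the set of contests with $\bar w\le4gL$ whose gaps are positive multiples of $s_0=1/(gB)$. By (2), their slopes lie in $[s_0,S]$, where now $S=4g^3L$. Put
$$\ell=C_0g\ln(gB),\qquad\Lambda_1=C_1g^3\ln^3(gB),\qquad\Lambda_2=C_2g^4\ln(gB).$$
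The constants depend only on $L$ and are chosen sufficiently large, in this order.

Replace $T$ by $\min\{T,\lceil\log_3\ln B\rceil\}$. Set $N_0=\Delta_0=1$ and
$$N_t=B^{\zeta(T)}N_{t-1}^{1/3},\qquad\alpha_t=(T\Lambda_2/N_t)^{1/3},\qquad\Delta_t=\min\{1,\Lambda_1\alpha_t\}.\tag{7}$$
Then $N_T=B$. If $T=1$ or $\alpha_1>1/4$, RAIS may act arbitrarily.

**The design step.** At the start of period $t<T$, RAIS holds a set $\mathcal A\subseteq\mathcal C$ of active contests, initially $\mathcal C$. Write $\alpha=\alpha_t$ and $\Delta=\Delta_{t-1}$. RAIS chooses a distribution $\omega$ on $\mathcal A$. If $\Delta=1$, then $\omega$ is arbitrary.

Otherwise RAIS uses the estimates $\hat P_w$ of $P_w$ from the previous period. For each level $r=0,\dots,\lceil\log_2(1/\alpha)\rceil$, split $[0,1-2\alpha)$ into $2^r$ equal half-open *bins*. For $w\in\mathcal A$ and a bin $J$, define
$$\hat y_w=\min\big\{1,\ \inf\{y:\hat P_w(y)\ge w_1-\Delta\}\big\},$$
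$$\rho_w(J,y)=\frac{\mathbf 1\{y<\hat y_w\}}{\Delta}\,\Big|x_w(J)\cap[\hat P_w(y)-2\Delta,\ \hat P_w(y)+2\Delta]\Big|.$$
Here $|\cdot|$ denotes length. This quantity estimates how often $w$ and its rescalings visit $J$ at output $y$.

Let $\nu$ be the measure on pairs $(J,y)$ that equals $2^{-r}dy/y$ on $[1/B,1]$ for each bin of level $r$. Write $|\nu|$ for its total mass and $\rho_\omega=\sum_w\omega_w\rho_w$. RAIS chooses $\omega$ with full support such that
$$\int\frac{\rho_w}{\rho_\omega}\,d\nu\le2|\nu|\qquad\text{for all }w\in\mathcal A,\tag{8}$$
where $0/0=0$. Such an $\omega$ always exists (Lemma 8).

**Algorithm 2** RAIS.

In each period $t<T$:

1. *Design.* Choose $\omega$ as above.
2. *Sample.* Run $K=\lceil1/\alpha\rceil$ independently chosen trials of size $n=\lceil\ell/\alpha^2\rceil$. With probability $\Delta/2$, a trial uses a duel whose prize is log-uniform on $[s_0,2S]$. Otherwise it uses the prizes $w/\sigma$, where $w\sim\omega$ and $\sigma\in[\frac12,\frac32]$ has probability density proportional to $(\Delta+|\sigma-1|)^{-2}$.
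3. *Replay.* Among the trials with $\hat G_j(y)<1-\alpha$, let $j(q,y)$ be the first that minimises $|\hat G_j(y)-q|$. Replay each $w\in\mathcal A$ on $[0,1]$ and set $\hat P_w=\min\{Z,w_1\}$.
4. *Eliminate.* Compute the density $\hat\delta(w)$ that would result if ability $q$ produced
$$\hat b_w(q)=\min\big\{1,\ \inf\{y:\hat P_w(y)+\Delta_t\ge x_w(q)\}\big\}.$$
Keep the contests whose $\hat\delta$ is within $4L^2\Delta_t$ of the largest.

In period $T$, run any active contest as often as the remaining budget allows.

## 5 Bounds on cost and regret

Our first result needs no smoothness.

**Theorem 1** *Let $\epsilon,p\in(0,1/2]$. For every crowd and utility as in Section 3, DUELS uses one period, runs only duels and spends*
$$O\big(g^8\epsilon^{-3}\ln^2(g/(\epsilon p))\big).$$
*With probability at least $1-p$, it returns a contest of density at least $\delta^*-8\epsilon$. Consequently, two periods suffice for regret $O(g^2B^{3/4}\ln^2B)$. The implied constants are absolute.*

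*Proof* See Appendix B. □

For smooth instances, further periods reduce the regret.

**Theorem 2** *For each $L\ge1$ there is a constant $C_L$ such that, for all $g$, $B$ and $T$, the regret of RAIS on every $L$-smooth instance is at most*
$$C_L\,g^5\ln^5(gB)\,B^{\zeta(T)}.$$

*Proof* See Appendix C. □

These exponents cannot be improved.

**Theorem 3** *For each $g\ge2$ there are constants $L_g,c_g>0$ and an additive utility with the following properties.*

*(a) Consider any procedure that spends at most $N\ge1$, over any number of periods, and then recommends a contest. On some $L_g$-smooth instance, its recommendation has density at most $\delta^*-c_gN^{-1/3}$ with probability at least $1/4$.*

*(b) Every policy with budget $B$ and $T$ periods has, on some $L_g$-smooth instance, regret at least*
$$c_g\max\{B^{2/3},\ T^{-5/3}B^{\zeta(T)}\}.$$

*Proof* See Appendix D. □

**Remark 1** Since $\zeta(T)\le\frac23+3^{-T}$, we have $B^{\zeta(T)}\le eB^{2/3}$ once $T\ge\log_3\ln B$. Hence, for fixed $g$ and $L\ge L_g$, the minimax regret on $L$-smooth instances is $B^{\zeta(T)}$ up to logarithmic factors, uniformly in $T$. For general crowds, Theorems 1 and 3 determine the exponent of the cost of finding a good contest, and that of the two-period regret.

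**Remark 2** The duels in Theorem 1 do not depend on the utility. The same data serve a requester who values total output and one who values only the best submission.

**Remark 3** The $O(\sqrt{B/c})$ bound stated in [1] concerns a fixed finite list of incentives. It is not comparable with our bounds, whose benchmark is the best of all contests.

## 6 Conclusions and future work

We extended the ISP from a list of candidates to all rank-order contests. When users are ordered by ability and play the monotone equilibrium, their individual outputs allow one contest to be evaluated from others. The money needed to learn is then polynomial in the group size, and for smooth instances we determined the regret exponent for every deadline.

The results have limits. Unlike [1], we assume equilibrium play, risk neutrality and exactly observed outputs. Both algorithms enumerate exponentially many candidates in $g$. We have not optimised the powers of $g$, and $C_L$ grows exponentially in $L^2$. Finally, for general crowds and $T\ge3$, our bounds only place the regret exponent between $\zeta(T)$ and $3/4$. Closing this gap and allowing boundedly rational users are natural next steps.

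## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 2.** The argument applies to any continuous solutions of (3). Suppose $G_{w'}(y_2)>G_w(y_2)$, and let $y_1<y_2$ be the last point at which the two agree. Since $M$ is nonincreasing in $q$, (3) gives
$$\int_{G_w(y_1)}^{G_{w'}(y_2)}s_{w'}\le\int_{G_w(y_1)}^{G_w(y_2)}s_w.$$
This is impossible, because $s_{w'}\ge s_w>0$ on $(0,1)$. For duels it follows that $G_{\lambda'}\le G_\lambda$, and then (3) gives $\lambda'G_{\lambda'}\ge\lambda G_\lambda$. □

**Proof of Lemma 1.** By Carathéodory's existence theorem, the equation $R'=\max\{m(x_w^{-1}(R),y),0\}$ with $R(0)=0$ has a global solution. Then $G=x_w^{-1}(R)$ solves (3). The preceding proof, with $w'=w$, gives uniqueness. If $G\le q<1$ everywhere, the right side of (3) would be unbounded. Hence $G(y)\to1$.

We claim that $m(G(y),y)\ge0$ whenever $G(y)>0$. Otherwise $m(q',y)<0$ for some $q'<G(y)$, by continuity. Then $M=0$ on $[q',1]\times[0,y]$, and $G$ could not have risen above $q'$ by $y$.

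Against rivals with continuous output distribution $G$, ability $q\in(0,1)$ obtains from output $y$ the payoff
$$\int_0^y\big[M(G(z),z)-m(q,z)\big]\,dz.$$
The integrand is nonnegative where $G(z)<q$. By the claim, it is nonpositive where $G(z)\ge q$. So the stated output is a best response, and these outputs have distribution $G$. □

**Proof of Lemma 3.** Put $\ell=n\alpha^2\in[2,n/4]$. The Dvoretzky–Kiefer–Wolfowitz inequality [24] gives $\Pr(\|\hat G_j-G_j\|_\infty>\alpha)\le2e^{-2\ell}$. Also, $\Pr(n'>2n)\le e^{-n/3}\le e^{-\ell}$. Allowing for these events, we may treat the markers as untruncated Poisson processes, independent of each other and of the $\hat G_j$.

Condition on the $\hat G_j$ and fix a replay. The selected trial is predictable, so $Z$ has the continuous compensator $A$. Its jumps are at most $b=S/n$, and $A(\infty)\le KS=nKb$. Since $e^{\theta f}-1\le f(e^\theta-1)$ for $f\in[0,1]$, the process
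$$\exp\big(\theta Z/b-(e^\theta-1)A/b\big)$$
is a supermartingale for every real $\theta$.

For $0\le i\le nK+1$, let $\tau_i=\inf\{y:A(y)\ge ib\}$. These times are predictable, so almost surely $Z$ jumps at none of them. For $i<i'$, put $r=i'-i$ and $X=(Z(\tau_{i'})-Z(\tau_i))/b$. Optional stopping gives the Chernoff bounds for a Poisson variable of mean $r$. Using $x\ln(x/r)-x+r\ge(\sqrt x-\sqrt r)^2$, we obtain
$$\Pr\big(\tau_i<\infty,\ \sqrt X>\sqrt r+\sqrt\ell\big)\le e^{-\ell},\qquad\Pr\big(\tau_{i'}<\infty,\ \sqrt X<\sqrt r-\sqrt\ell\big)\le e^{-\ell}.$$

Exclude all these events, and let $I$ be an interval with $A(I)=ab$. Then $I$ lies in some $[\tau_i,\tau_{i'}]$ with $r\le a+2$. If $a>2$, it also contains one with $r\ge a-2$. Hence
$$\big|\sqrt{Z(I)/b}-\sqrt a\big|\le\sqrt\ell+\sqrt2\le2\sqrt\ell,$$
which is (5). The total failure probability is at most $(3K+|\mathcal C|(nK+2)^2)e^{-\ell}\le12|\mathcal C|n^2K^2e^{-\ell}$. □

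## Appendix B: Proof of Theorem 1

The key point is that padding gains a margin on the same square-root scale as the noise in (5).

**Lemma 4** *We have $\overline{w^+}\le(1+2\eta)^k\bar w+\kappa$. Moreover, for $0\le q_1\le q_2\le1-\eta$,*
$$\sqrt{x_{w^+}(q_2+\eta)-x_{w^+}(q_1+\eta/2)}\ \ge\ \sqrt{x_w(q_2)-x_w(q_1)}+\sqrt{\eta\kappa/2}.$$

*Proof* For the first claim, use (2), bound $1-q$ by $1-q+\eta$, and substitute $t=(q+\eta)/(1+2\eta)$.

For the second, (6) gives $s_{w^+}(q)\ge s_w(t)+\kappa$ whenever $|t-q|\le\eta$. Let $s_w$ attain its maximum $s^*$ over $[q_1,q_2]$ at $q^*$. Use $t=q-\eta/2$ on $[q_1+\eta/2,q^*+\eta/2]$, then $t=q^*$ on $[q^*+\eta/2,q^*+\eta]$, and then $t=q-\eta$ on $[q^*+\eta,q_2+\eta]$. With $D=x_w(q_2)-x_w(q_1)$, this gives
$$\int_{q_1+\eta/2}^{q_2+\eta}s_{w^+}\ \ge\ D+\frac{\eta s^*}{2}+\kappa(q_2-q_1)+\frac{\eta\kappa}{2}.$$
Since $D\le s^*(q_2-q_1)$, the two middle terms sum to at least $2\sqrt{D\eta\kappa/2}$. The right side is therefore at least $(\sqrt D+\sqrt{\eta\kappa/2})^2$. □

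Fix a scale $W$ and note that $\xi\le1$. For $w\in\mathcal C_W$, Lemma 4 gives
$$\overline{w^{++}}\le e^{4\xi}(\bar w+2\kappa)\le300W.\tag{9}$$
By (2), the slopes of $w$ and $w^{++}$ lie in $[\kappa/g,S]$. Our parameters also satisfy $2\alpha\le\eta/2$ and $2\alpha\sqrt S<\sqrt{\eta\kappa/2}$.

**Lemma 5** *If (5) holds, then for every $w\in\mathcal C_W$ the replay $F$ of $w^+$ satisfies*
$$G_{w^{++}}-\eta\le F\le G_w+\eta.$$

*Proof* Let $G$ be $G_w$ or $G_{w^{++}}$. By Lemma 2, the trials satisfy $G_1\le G\le G_K$ and $G_j\le G_{j+1}\le G_j+\alpha$. For $j=j(q,y)$, it follows that
$$q\ge G(y)+\alpha\ \Rightarrow\ G_j(y)\ge G(y),\qquad q\le G(y)-2\alpha\ \Rightarrow\ G_j(y)\le G(y).\tag{10}$$
Indeed, for the first implication, either $j=K$ or $\hat G_j(y)\ge q$. For the second, either $j=1$ or $\hat G_{j-1}(y)<q$.

Take $G=G_w$ and suppose $F(y_2)>G(y_2)+\eta$. Let $y_1$ be the largest $y\le y_2$ with $F(y-)\le G(y)+\alpha$. It exists by left-continuity. Put $I=[y_1,y_2]$ and $q_i=G(y_i)$. By (10) and (3),
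$$A(I)\le x_w(q_2)-x_w(q_1).$$
On the other hand, the choice of $y_1$ and $y_2$ gives
$$Z(I)\ge x_{w^+}(q_2+\eta)-x_{w^+}(q_1+\eta/2).$$
Lemma 4 now contradicts (5).

Next take $G=G_{w^{++}}$ and suppose $G(y_2)>F(y_2)+\eta$. Let $y_1$ be the largest $y\le y_2$ with $G(y)\le F(y-)+2\alpha$. Put $q_1=F(y_1-)$ and $q_2=F(y_2)<1-\eta$. Then $Z(I)=x_{w^+}(q_2)-x_{w^+}(q_1)$, while (10) and (3) give
$$A(I)\ge x_{w^{++}}(q_2+\eta)-x_{w^{++}}(q_1+\eta/2).$$
Lemma 4, applied to $w^+$, again contradicts (5). □

**Correctness.** We have $|\mathcal C_W|\le g(3g^2/\epsilon)^g$, $\alpha=\Theta(\xi g^{-3/2})$ and $K=O(\alpha^{-1}\ln(g/\epsilon))$. By Lemma 3 and the choice of $n$, (5) holds at all scales with probability at least $1-p$. On this event, Lemma 5 and (4) show that the score of each $w^{++}$ is at most its true density.

Let $v$ be any contest. If $1+\bar v>1/\epsilon$, then $\delta(v)\le\epsilon$ and there is nothing to prove. Otherwise $W\le1+\bar v<2W$ for one of our scales. Round the gaps of $v$ up to positive multiples of $\kappa/g$. This gives $w\in\mathcal C_W$ with $\bar w\le\bar v+\kappa$, and $u(w)\ge u(v)$ by Lemma 2. By (9),
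$$W\le1+\overline{w^{++}}\le e^{7\xi}(1+\bar v).$$
By Lemma 5 and (4), the score of $w^{++}$ is at least
$$\frac{u(v)-2\eta}{1+\overline{w^{++}}}\ \ge\ e^{-7\xi}\delta(v)-\frac{\xi}{W}\ \ge\ \delta(v)-8\epsilon,$$
where we used $\delta(v)\le1/W$. The returned contest therefore has density at least $\delta^*-8\epsilon$.

**Cost.** The duel prizes form a geometric sequence, so scale $W$ costs
$$O\big(n(K+S/\alpha)\big)=O\big(g^8\epsilon^{-3}W^{-2}\ln^2(g/(\epsilon p))\big).$$
Summing over $W$ gives the stated bound.

**Two periods.** Take $\epsilon=p=g^2B^{-1/4}$. If $\epsilon>1/2$, or if DUELS would cost more than $B$, the claim follows because regret never exceeds $B$. Otherwise run DUELS and spend the remainder on its answer. One run of that contest costs $O(g/\epsilon)$. The regret is at most the cost of DUELS plus $9\epsilon B+O(g/\epsilon)$, which is $O(g^2B^{3/4}\ln^2B)$. □

## Appendix C: Proof of Theorem 2

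In this appendix, $C$ and $c$ denote positive constants that depend only on $L$. For $w\in\mathcal C$, let $Y_w=\{y\in[0,1]:G_w(y)<1\}$. By (3), $P_w$ has slope between $1/L$ and $L$ on $Y_w$, and is constant on the rest of $[0,1]$.

**The candidates suffice.** Consider the contest with $k$ users and constant slope $2kL$. It has mean prize $kL$ and satisfies $G(1)\le1/(2k)$. With probability at least $1/2$, all its outputs exceed $1$, so it earns at least half the largest possible utility. Its density is therefore at least that of any contest with $k$ users and $\bar w>3gL$.

For the remaining contests, rounding the gaps up raises $\bar w$ by at most $1/B$ and does not lower $u$. Hence
$$\max_{w\in\mathcal C}\delta(w)\ge\delta^*-1/B.\tag{11}$$

We next bound the error of a replay by its distance to the trials. Let $D_w(y)$ be the minimum of $|G_j(y)-G_w(y)|$ over the trials with $G_j(y)<1-2\alpha$, or $1$ if there is none.

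**Lemma 6** *Suppose (5) holds with $2S$ in place of $S$. Then the new estimate satisfies*
$$\sup_{[0,1]}|\hat P_w-P_w|\le L\int_{Y_w}D_w+CS\alpha.$$
*If this supremum is at most $\Delta_t$, then $|\hat\delta(w)-\delta(w)|\le2L^2\Delta_t$.*

*Proof* Fix $y\in Y_w$, put $q=F(y-)$, and omit the argument $y$. We claim that, almost everywhere,
$$q\ge G_w\ \Rightarrow\ A'-P_w'\le L(D_w+2\alpha),\qquad q\le G_w\ \Rightarrow\ P_w'-A'\le L(D_w+2\alpha).$$
Both derivatives lie in $[0,L]$, so this is clear if $D_w=1$. Otherwise a trial $j^*$ that attains $D_w$ is available to the rule, and the selected trial $j$ has $G_j<1$. If $q\ge G_w$, then
$$G_j\ge\hat G_j-\alpha\ge q-|\hat G_{j^*}-q|-\alpha\ge G_w-D_w-2\alpha.$$
The first implication follows, since $m$ is nonincreasing and $L$-Lipschitz in $q$. The second is symmetric.

For $I\subseteq[0,1]$ we have $A(I)\le L$, so (5) gives $|Z(I)-A(I)|\le CS\alpha$. Let $y_2$ lie in the closure of $Y_w$, and let $y_1$ be the largest $y\le y_2$ with $Z(y-)\le P_w(y)$. Integrating the first implication over $[y_1,y_2]$ gives the required upper bound on $Z(y_2)-P_w(y_2)$. The lower bound is symmetric. Beyond $Y_w$ we have $P_w=w_1$, so the error of $\hat P_w$ cannot grow.

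Finally, let $b_w(q)$ be the equilibrium output of ability $q$, capped at $1$. We have $P_w\le\hat P_w+\Delta_t\le P_w+2\Delta_t$, and $P_w$ has slope at least $1/L$ below $b_w(q)$. Thus $b_w-2L\Delta_t\le\hat b_w\le b_w$. The last claim follows because the utility is $L$-Lipschitz. □

The next lemma shows that rescaling the prizes moves the equilibrium at a controlled speed. For $w\in\mathcal C$ and $\sigma\in[\frac12,\frac32]$, let $R_\sigma$ solve
$$R_\sigma'=\sigma\,m(x_w^{-1}(R_\sigma),y),\qquad R_\sigma(0)=0$$
on $[0,1]$. Then $G_{w/\sigma}=x_w^{-1}(R_\sigma)$. Put $\gamma=e^{-L^2}/L$.

**Lemma 7** *For $\sigma<\sigma'$ and $y\le1$,*
$$\gamma y(\sigma'-\sigma)\le R_{\sigma'}(y)-R_\sigma(y)\le Ly(\sigma'-\sigma).$$
*Moreover, $|\delta(w/\sigma)-\delta(w)|\le C|\sigma-1|$.*

*Proof* Write $G=G_{w/\sigma}$, $\tilde G=G_{w/\sigma'}$ and $E=R_{\sigma'}-R_\sigma$. We have $m(G,y)-m(\tilde G,y)=a(y)E(y)$ with $0\le a\le L/s_0$. Hence $E'=(\sigma'-\sigma)m(\tilde G,y)-\sigma aE$, and
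$$E(y)=(\sigma'-\sigma)\int_0^ym(\tilde G(z),z)\exp\Big(-\sigma\int_z^ya\Big)dz.$$
This gives the upper bound and shows that $E(y)>0$ for $y>0$.

Let $\sigma'\downarrow\sigma$. Where $G=1$ we have $a=0$. Where $G<1$ we have $\limsup a\le L/s_w(G)$ and $G'\ge\sigma/(Ls_w(G))$. By the reverse Fatou lemma,
$$\limsup\ \sigma\int_0^1a\ \le\ L^2\int_0^1G'\ \le\ L^2.$$
So the Lipschitz function $\sigma\mapsto R_\sigma(y)$ has lower right derivative at least $\gamma y$. This gives the lower bound.

Both $R_\sigma$ and $R_1$ have slope at least $1/(2L)$, and they differ by at most $L|\sigma-1|$. The capped outputs of each ability therefore differ by at most $2L^2|\sigma-1|$. Rescaling also multiplies $1/(1+\bar w)$ by a factor between $1$ and $\sigma$. The last claim follows. □

We now show that the random trials cover all active contests at once. Let $Y_w'=\{y\in[0,1]:G_w(y)<1-2\alpha\}$. For $y\in Y_w'$, say that a trial *hits level $r$* if $G_j(y)<1-2\alpha$ and $|G_j(y)-G_w(y)|\le2^{-r}$. Let $\pi_r(y)$ be the probability that one random trial does so. By (7), $\alpha$ and $\Delta$ are at least $1/B$, so there are $O(\ln B)$ levels.

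**Lemma 8** *A distribution $\omega$ satisfying (8) exists. Suppose that $\Delta=1$, or that the previous estimates satisfy $|\hat P_v-P_v|\le\Delta$ on $[0,1]$ for all $v\in\mathcal A$. Then, for every $w\in\mathcal A$,*
$$\sum_r2^{-r}\int_{Y_w'}\frac{dy}{\pi_r(y)}\le C\ln^2(gB).$$

*Proof* Let $\bar\rho$ be the uniform average of the $\rho_w$. Choose $\omega'$ to maximise $\int_{\bar\rho>0}\ln(1+\rho_{\omega'}/\bar\rho)\,d\nu$. The first-order condition in the direction of $w$ gives
$$\int\frac{\rho_w}{\bar\rho+\rho_{\omega'}}\,d\nu\le\int\frac{\rho_{\omega'}}{\bar\rho+\rho_{\omega'}}\,d\nu\le|\nu|.$$
So the average of $\omega'$ and the uniform distribution satisfies (8).

Call $Y_w'\cap[8\Delta/\gamma,\ \hat y_w-\Delta]$ the *core*. It is empty when $\Delta=1$.

*Outside the core.* If $\Delta<1$ and $\hat y_w<1$, then $P_w(\hat y_w)\ge w_1-2\Delta$, so $Y_w\subseteq[0,\hat y_w+2L\Delta]$. In all cases, the part of $Y_w'$ outside the core has length at most $C\Delta$.

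For each $y\in Y_w'$, Lemma 2 and the intermediate value theorem give $\lambda\in[s_0,S]$ with $G_\lambda(y)=G_w(y)$. Every duel with prize in $[\lambda,(1+2^{-r})\lambda]$ hits level $r$. Hence $\pi_r(y)\ge c\Delta2^{-r}/\ln(gB)$, and this part contributes at most $C\ln(gB)$ per level.

*Inside the core.* Let $y$ be in the core, let $J$ be the bin of level $r$ that contains $G_w(y)$, and let $y'\in[y,y+\Delta/L)$. Take $v\in\mathcal A$ with $\rho_v(J,y')>0$, and apply Lemma 7 to $v$. Since $y<\hat y_v$, we have $P_v(y)<v_1$ and so $R_1(y)=P_v(y)$. Also,
$$[\hat P_v(y')-2\Delta,\ \hat P_v(y')+2\Delta]\subseteq[P_v(y)-4\Delta,\ P_v(y)+4\Delta].$$
As $\sigma$ ranges over $|\sigma-1|\le4\Delta/(\gamma y)\le1/2$, the value $R_\sigma(y)$ sweeps the larger interval at speed at most $Ly$. So the values of $\sigma$ in this range with $G_{v/\sigma}(y)\in J$ have total length at least $\Delta\rho_v(J,y')/(Ly)$. The probability density of $\sigma$ there is at least $cy^2/\Delta$. Averaging over $v\sim\omega$ and using $y'\le2y$, we obtain
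$$\pi_r(y)\ge c\,y'\rho_\omega(J,y').$$
Averaging over $y'$ then gives
$$\frac1{\pi_r(y)}\le\frac C\Delta\int_y^{y+\Delta/L}\frac{dy'}{y'\rho_\omega(J,y')}.\tag{12}$$

Now fix $J$ and $y'$, and consider the core points $y\in(y'-\Delta/L,y']$ with $G_w(y)\in J$. If there are any, then $1/B\le y'<\hat y_w$. The function $P_w$ maps them, with slope at least $1/L$, into $x_w(J)\cap[\hat P_w(y')-2\Delta,\hat P_w(y')+2\Delta]$. Their total length is therefore at most $L\Delta\rho_w(J,y')$.

Integrate (12) over the core, sum over levels with weights $2^{-r}$, and exchange the integrals. By (8), the core contributes at most
$$C\int\frac{\rho_w}{\rho_\omega}\,d\nu\le C|\nu|\le C\ln^2B.\qquad\square$$

**One period.** Assume the hypothesis of Lemma 8 at the start of period $t<T$. For $y\in Y_w'$, consider the first level that no trial hits. This gives
$$D_w(y)\le\alpha+\sum_r2^{1-r}\,\mathbf 1\{\text{no trial hits level }r\text{ at }y\}.$$
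Where $K\pi_r(y)\le\ell$, bound the indicator by $\ell/(K\pi_r(y))$. By Lemma 8, these terms integrate to at most $C\alpha\ell\ln^2(gB)$.

Elsewhere, each indicator has mean at most $e^{-\ell}$. By Markov's inequality, these terms integrate to at most $\alpha$, except with probability $4Be^{-\ell}$. Finally, $Y_w\setminus Y_w'$ has length at most $2\alpha SL$.

We have $\ln|\mathcal C|\le Cg\ln(gB)$, and all trials have top prize at most $2S$. Take a union bound over $\mathcal A$, and apply Lemma 3 conditionally on the chosen trials. For large $C_0$, with probability at least $1-B^{-2}$, Lemma 6 gives
$$\sup_{[0,1]}|\hat P_w-P_w|\le C\alpha_t\big(\ell\ln^2(gB)+S\big)\le\Lambda_1\alpha_t\qquad\text{for all }w\in\mathcal A.$$
The hypothesis of Lemma 8 then holds for the next period. The best contest in $\mathcal C$ stays active, and every contest that stays active has density within $8L^2\Delta_t$ of it. If $\Delta_t=1$, these statements hold trivially, since nothing is eliminated.

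**Total regret.** By Remark 1, reducing $T$ changes $B^{\zeta(T)}$ by a factor of at most $e$. The case $T=1$ is trivial. If $\alpha_1>1/4$, then $B^{2/3}\le N_1<64T\Lambda_2$, so the regret is at most $B\le8\sqrt{T\Lambda_2}\,B^{\zeta(T)}$, which suffices.

Otherwise, period $t<T$ has $3nK$ runs, each costing at most $Cg^3$. For large $C_2$, the product of these two quantities is at most $\Lambda_2\alpha_t^{-3}=N_t/T$. So the budget is always respected.

Suppose all earlier periods succeeded. We have $\mathbb E|\sigma-1|\le C\Delta_{t-1}\ln B$. By (11) and Lemma 7, a random trial in period $t$ has expected density at least $\delta^*-C\Delta_{t-1}\ln B$. The last period loses at most $CN_T\Delta_{T-1}$, plus the cost of one contest. Failures contribute at most $T/B$ in total.

By (7), for every $t\le T$,
$$N_t\Delta_{t-1}\le\Lambda_1(T\Lambda_2)^{1/3}B^{\zeta(T)}.$$
The regret is therefore at most
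$$C\Lambda_1(T\Lambda_2)^{1/3}\ln B\cdot B^{\zeta(T)}\le Cg^5\ln^5(gB)\,B^{\zeta(T)}.\qquad\square$$

## Appendix D: Proof of Theorem 3

In this appendix, $C$ and $c$ depend only on $g$. Let each output $y$ contribute $\min\{1,(2y-1)_+\}$ to the utility. Then
$$u(w)=2\int_{1/2}^1(1-G_w(y))\,dy.$$

**A crowd with many optimal contests.** Put $q_0=1/(4g)$ and $\chi=2\ln2\cdot gq_0^2/(1-q_0)$. Let $\langle z\rangle$ be the point of $[\frac18,\frac12]$ nearest to $z$, and define
$$\mu(q)=\langle1-q/q_0\rangle^2\min\{1,2-2q\},\qquad m^\circ(q)=\chi(1-q)^{g-2}\mu(q).$$
Crowd $0$ has $m_0(q,y)=m^\circ(\min\{q,\frac12\})$ for $y\le1$, and $m_0(q,y)=m^\circ(q)$ for $y>1$. We mark output distributions under crowd $i$ with a superscript and densities with a subscript.

By (1), every slope can be written as $s_w=(1-q)^{g-2}\varrho(q)$. Here $\varrho$ is a polynomial in $q/(1-q)$ of degree at most $g-2$, with nonnegative coefficients. In particular,
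$$0\le\varrho'/\varrho\le\frac{g}{q(1-q)}.\tag{13}$$
Put $\theta_w=gq_0\bar w/\chi$. Call a contest *flat* if it has $g$ users and gives equal prizes to all but the last. For a flat contest, $\varrho$ is constant.

**Lemma 9** *Every contest has $\delta_0(w)\le1-q_0$. Flat contests with $\theta_w\in[\frac18,\frac14]$ attain this bound, and satisfy $G_w^0(y)=q_0(1-\theta_w/y)$ on $[\frac12,1]$.*

*Proof* Let $\Phi(q)=\int_0^q1/\mu$. For $q<q_0$, direct integration gives $4q\le\Phi(q)\le16q_0$ and
$$\Phi(q)\le\frac{q_0}{1-q/q_0},\qquad\text{with equality when }1-q/q_0\in[\tfrac18,\tfrac12].$$
For $t<q<q_0$, it follows that $\Phi(q)-\Phi(t)\le(1-gt)\Phi(q)\le(1-t)^g\Phi(q)$. The nondecreasing function $\varrho$ is a nonnegative mixture of the steps $\mathbf 1\{\cdot>t\}$. Hence
$$\int_0^q\frac\varrho\mu\le\Phi(q)\,g\int_0^1(1-z)^{g-1}\varrho(z)\,dz=\Phi(q)\,g\bar w,$$
with equality for constant $\varrho$.

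If $q=G_w^0(y)<q_0$, the left side equals $\chi y$, by (3). So in all cases $G_w^0(y)\ge q_0(1-\theta_w/y)$, with equality on $[\frac12,1]$ for the stated flat contests. Integrating gives
$$u(w)\le1-q_0+2\ln2\cdot q_0\theta_w=(1-q_0)(1+\bar w).\qquad\square$$

**Perturbed crowds.** Let $h>0$ be smaller than a suitable constant. For $i=1,\dots,I$, where $I=\lfloor1/(16h)\rfloor$, put $\theta_i=\frac18+(2i-1)h$ and
$$\psi_i(q,y)=\big(h-|y(1-q/q_0)-\theta_i|\big)_+\,\mathbf 1\{\tfrac12\le y\le1\},\qquad m_i=(1-\psi_i)m_0.$$
Where $\psi_i>0$, we have $1-q/q_0\in(\frac18,\frac12)$. There, $\partial_q\ln m_0\le-4/q_0$ and $|\partial_q\ln(1-\psi_i)|\le2/q_0$. So $m_i$ is nonincreasing in $q$. All these instances are $L_g$-smooth for a constant $L_g$.

For a contest $w$, define
$$E_i(y)=\int_0^y\psi_i(G_w^i(z),z)\,dz,\qquad e_i(w)=E_i(1)\le h/2.$$

**Lemma 10** *There is a constant $c_1>0$ such that $\delta_i^*\ge1-q_0+c_1h$ for every $i\ge1$. Moreover, for every contest $w$,*
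$$\delta_i(w)\le1-q_0+e_i(w),\qquad\sum_ie_i(w)\le Ch,\qquad\mathrm{KL}(G_w^0\,\|\,G_w^i)\le Ch\,e_i(w).$$

*Proof* The functions $G_w^i$ and $G_w^0$ agree on $[0,\frac12]$. If $G_w^0(\frac12)\ge q_0$, the equilibrium never meets the perturbation. Then $G_w^i=G_w^0$ and $e_i(w)=0$, and the three inequalities hold. So assume $G_w^0(\frac12)<q_0$.

The function $q\mapsto\chi^{-1}\int_0^q\varrho/\mu$ is convex and tends to infinity as $q\to1$. Its inverse $\Gamma:[0,\infty)\to[0,1)$ is concave, so $\Gamma(1)\le2\Gamma(\frac12)\le\frac14$. Hence neither equilibrium enters the region $q>\frac12$, $y\le1$, and (3) gives, for all $y$,
$$G_w^0(y)=\Gamma(y),\qquad G_w^i(y)=\Gamma(y-E_i(y)).\tag{14}$$
Note that $y-E_i(y)\ge\frac12$ whenever $y\ge\frac12$.

We have $\Gamma'=V(\Gamma)$, where $V=\chi\mu/\varrho$. Let $y\ge\frac12$ and $q=\Gamma(y)$. Concavity gives $V(q)\le q/y\le2q$. If $q\ge\frac12$, then also $V(q)\le2(1-q)V(\frac12)\le2(1-q)$. Thus $V(q)\le4q(1-q)$. Together with (13) and $|\mu'/\mu|\le16/(q(1-q))$, this gives
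$$\Gamma'\le1,\qquad|(\ln\Gamma')'|=|V'(\Gamma)|\le4(g+16)\qquad\text{a.e. on }[\tfrac12,\infty).\tag{15}$$

By (14) and (15), $0\le G_w^0-G_w^i\le e_i(w)$. With Lemma 9, this proves the first inequality.

It also shows that $\psi_i(G_w^i(y),y)>0$ only if $|y(1-G_w^0(y)/q_0)-\theta_i|\le Ch$. For each $y$, at most $C$ indices satisfy this. Since $\psi_i\le h$, the second inequality follows.

Let $X=\ln(dG_w^i/dG_w^0)$. It vanishes for $y<\frac12$. Elsewhere, (14) and (15) give
$$|X(y)|\le Ce_i(w)+2\psi_i(G_w^i(y),y)\le1.$$
Therefore
$$\mathrm{KL}(G_w^0\,\|\,G_w^i)=\int(e^X-1-X)\,dG_w^0\le\int X^2\,dG_w^0\le Ch\,e_i(w).$$

Finally, take the flat contest with $\theta_w=\theta_i$. By Lemma 9 and (14), for $y\in[\frac12,1]$,
$$y\big(1-G_w^i(y)/q_0\big)-\theta_i=\frac{\theta_iE_i(y)}{y-E_i(y)}\in[0,h/4].$$
Hence $E_i(y)\ge\frac34h(y-\frac12)$, and $G_w^0(y)-G_w^i(y)\ge q_0E_i(y)/8$. The mean prize of this contest is at most a constant, so its density rises by at least $c_1h$. □

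We treat unspent money as an *idle* action, with density $0$ and $e_i=0$.

**Lemma 11** *Suppose a procedure runs contests adaptively at total cost at most $N\ge1$, and then announces a distribution $\Xi$ over actions. Let $\mathcal E$ be an event, determined by its observations and random choices, with $\Pr_0(\mathcal E)\ge p>0$. Then there is an $L_g$-smooth instance on which, with probability at least $p/4$, the event $\mathcal E$ occurs and*
$$\int(\delta^*-\delta)\,d\Xi\ge c\,(p^2/N)^{1/3}.$$

*Proof* Take $h=c_2(p^2/N)^{1/3}$, with $c_2$ small. Let $\mathcal E_i=\mathcal E\cap\{\int e_i\,d\Xi\le c_1h/2\}$. By Lemma 10, the second condition fails for at most $C\le I/2$ indices. So the average of $\Pr_0(\mathcal E_i)$ over $i$ is at least $p/2$.

The procedure observes at most $N$ users. By the chain rule and Lemma 10,
$$\frac1I\sum_i\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_i)\le\frac{Ch^2N}{I}\le Ch^3N.$$
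By the inequalities of Pinsker and Jensen, the average total variation distance is at most $p/4$ when $c_2$ is small. Hence $\Pr_i(\mathcal E_i)\ge p/4$ for some $i$. On $\mathcal E_i$, Lemma 10 gives $\int(\delta_i^*-\delta_i)\,d\Xi\ge c_1h/2$. □

**Completing the proof.** Part (a) is Lemma 11 with $p=1$ and with $\Xi$ concentrated on the recommendation.

For part (b), first take $p=1$ and $N=B$, and let $\Xi$ be the division of the budget among actions. This gives regret at least $cB^{2/3}$.

Next define $N_t$ by (7), using the policy's own $T$. Let $B_t$ be the money allocated up to the end of period $t$, with idle money counted in period $T$. Then $B_0<N_0$ and $B_T=N_T$. So for some $t$, the event
$$\mathcal E=\{B_{t-1}<N_{t-1},\ B_t\ge N_t\}$$
has probability at least $1/T$ under crowd $0$.

Consider the procedure that follows the policy through period $t-1$, but aborts before any period that would bring its spending to $N_{t-1}$ or more. If it does not abort, it computes the policy's batch for period $t$ without running it. It then announces the division of the first $B_t$ units of money among actions. This procedure spends at most $N_{t-1}$ and determines whether $\mathcal E$ occurs.

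By Lemma 11 with $p=1/T$, the regret of the policy on some $L_g$-smooth instance is at least
$$\frac1{4T}\cdot N_t\cdot c\,(T^2N_{t-1})^{-1/3}=\frac c4\,T^{-5/3}B^{\zeta(T)}.\qquad\square$$
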